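# Symmetric Agreement Tasks in the Unreliable Broadcast Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unreliable broadcast model, each message reaches everybody or nobody, and at least one message per round gets through. Consensus is impossible in this model, yet three agents can solve majority consensus. We ask which other forms of disagreement make agreement possible.

We answer this for any number $n\ge2$ of agents and every *symmetric agreement task*, where agents decide input values from a finite set and the legal outcomes depend only on how many agents decide each value. Such a task is solvable if and only if, for every two values, the group sizes allowed in a split between them, including $0$ and $n$, have greatest common divisor $1$. Two rounds then suffice. For every $n\ge3$, some three-valued task needs both rounds.

For binary tasks whose divisor lies strictly between $1$ and $n$, no positive formula about the inputs witnesses the impossibility after one or more rounds, even with common distributed knowledge. These tasks become solvable when any one communication graph is removed from the model. Finally, we show that solvability of arbitrary finite tasks in the unreliable broadcast model is decidable.

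## 1 Introduction

The impossibility of consensus is usually explained by connectivity: a chain of indistinguishable executions prevents the agents from attaining common knowledge. Weaker forms of agreement call for finer invariants, which can often be read from the simplicial complex of the agents' local states [13].

Goubault, Ledent and Rajsbaum [12] recently carried out such an analysis for the *majority consensus* task of [2]. Three agents decide bits, and they may disagree provided that $0$ has the majority. The task is unsolvable with immediate snapshots and solvable in one round of unreliable broadcast, and a formula of common distributed knowledge explains both facts.

**From majority consensus to arbitrary splits.** Majority consensus allows the number of agents deciding $1$ to be $0$, $1$ or $3$. For $n$ agents, we can allow any set $W\subseteq\{0,\dots,n\}$ containing $0$ and $n$. *Which sets $W$ can be achieved by unreliable broadcast?*

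For immediate snapshots, the argument of [12] leaves only $W=\{0,\dots,n\}$, since one can go from an all-$0$ execution to an all-$1$ execution by changing one local state at a time. For unreliable broadcast, the answer is arithmetic.

**An example: five agents and six agents.** Five agents must either be unanimous or have exactly two of them decide $1$. In the first round, each agent adopts the smallest bit it hears from the others, and keeps its own if it hears nothing. Afterwards they are unanimous, or a single agent, say agent 1, holds the bit $1$.

In the second round, an agent who hears nothing keeps its bit. Every other agent learns the outcome of the first round. If that outcome was unanimous, nothing changes. Otherwise:

- agent 1 decides $1$ exactly when it hears nobody;
- agents 2 and 3 decide $1$ exactly when they hear agent 1 and neither 4 nor 5;
- agents 4 and 5 decide $1$ exactly when they hear agent 1 and neither 2 nor 3.

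The number of agents deciding $1$ is always $0$, $2$ or $5$. Six agents cannot meet the same requirement in any number of rounds, even if we also allow four of them to decide $1$.

**Broadcast, counting and knowledge.** The broadcast model comes from the work of Fraigniaud, Patt-Shamir and Rajsbaum [8], who study the error probability of consensus in its stochastic version. They observe that one round, for a fixed input, has the hypercube structure of the muddy children puzzle. We use this observation throughout. Consensus itself has been characterized for every set of communication graphs [7], but that characterization does not cover its relaxations.

In asynchronous systems, tasks have been specified by the number of agents deciding each value [5] and by the set of decided values [1]. Arithmetic appears there too: wait-free weak symmetry breaking depends on the greatest common divisor of binomial coefficients [6]. Our combinatorial step is a degree problem on the hypercube. A related problem, on orientations with two prescribed in-degrees, arises from hat guessing [4].

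Logical obstructions were introduced in [11]. They are known not to exist for some unsolvable tasks [10, 14], and we use the simulation method of these papers.

**Contributions.** Our main result, Theorem 8, classifies all symmetric agreement tasks in the unreliable broadcast model. In the binary case, the task is solvable exactly when $\gcd W=1$. We complement it with four results.

- Two rounds suffice for every solvable symmetric agreement task, and this bound is optimal for the class whenever $n\ge3$ (Theorems 8 and 10).
- If any one communication graph is removed, three rounds solve every symmetric agreement task that allows some disagreement between each two values (Theorem 12).
- Among binary symmetric agreement tasks, only consensus has a logical obstruction after one or more rounds (Theorem 14).
- Solvability of arbitrary finite tasks is decidable, for any number of agents (Theorem 15). In the wait-free read/write model, it is undecidable already for three agents [9].

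To our knowledge, the only nontrivial cases of the classification previously treated are consensus and three-agent majority consensus.

**Organization of the paper.** Section 2 fixes the definitions. Section 3 develops an invariant and a construction on the hypercube. Section 4 applies them to symmetric agreement, and Section 5 treats arbitrary tasks. Section 6 concludes.

## 2 Background

### 2.1 The unreliable broadcast model

The set of agents is $[n]=\{1,\dots,n\}$, with $n\ge2$. In each round, an adversary chooses a nonempty set $S\subseteq[n]$ of *speakers*. The corresponding communication graph has an arrow from every speaker to every agent. Agent $i$ *hears* the agents of $S\setminus i$, and is not told whether $i\in S$.

We use full-information protocols. The initial local state of agent $i$ is its input $x_i$. In each round, it appends to its state the names and previous states of the agents it hears.

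A *world* after $r$ rounds is a tuple $w=(x;S_1,\dots,S_r)$. The *protocol complex* $\mathcal P_r$ has a vertex for each agent and each of its possible local states, and a facet for each world. Two worlds *agree on* a group $B$ if every agent of $B$ has the same vertex in both.

The *announcement* of $w$ is the partial input $\tau=(x_j)_{j\in S_1}$. Its *transcript* is $(\tau,S_1,\dots,S_r)$. A vertex is *solo* if its agent has never heard anybody. For each agent and each input value, $\mathcal P_r$ has one solo vertex.

### 2.2 Distributed tasks

A *finite task* gives each agent $i$ finite nonempty sets $X_i$ and $Y_i$ of inputs and outputs. It assigns to each $x\in\prod X_i$ a set $\Delta(x)\subseteq\prod Y_i$ of *legal* outputs. An input that cannot occur is modeled by making every output legal.

An $r$-round algorithm assigns a decision to each vertex of $\mathcal P_r$. It solves the task if the decisions in every world are legal. A task is *solvable* if it is solved in $r$ rounds for some $r$. By König's lemma, requiring only that every agent eventually decides gives the same notion.

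**Definition 1.** A *symmetric agreement task* consists of a finite set $V$ of values and a set $O\subseteq V^n$ that contains the constant vectors and is closed under permuting coordinates. The inputs are all $x\in V^n$. An output $y$ is legal if it satisfies:

- *Agreement:* $y\in O$.
- *Validity:* every entry of $y$ is an entry of $x$.

For distinct $a,b\in V$, let
$$W_{ab}=\{k : O\text{ contains the vectors with $k$ entries $b$ and $n-k$ entries $a$}\}.$$
Thus $0,n\in W_{ab}$. The task is *relaxed* if $W_{ab}\ne\{0,n\}$ for all $a\neq b$. It is *binary* if $V=\{0,1\}$, in which case it is determined by $W=W_{01}$.

Only the specification is symmetric: algorithms may use the agents' names. Validity forces a solo agent to decide its own input, because its state also occurs when everybody has that input.

**Example 2.** Binary consensus is $W=\{0,n\}$. Majority consensus is $W=\{k:0\le k<n/2\}\cup\{n\}$. In $k$-set agreement, $O$ consists of the vectors with at most $k$ distinct entries.

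### 2.3 Knowledge and logical obstructions

Atomic formulas have the form "agent $i$ has input $v$". *Positive* formulas are built from atoms and negated atoms using $\wedge$, $\vee$ and the operators $CD_\alpha$ of common distributed knowledge [3], where $\alpha$ is a family of nonempty groups.

The formula $CD_\alpha\varphi$ holds at $w$ if $\varphi$ holds at the end of every finite path from $w$ in which consecutive worlds agree on some group of $\alpha$. Individual, common and distributed knowledge are special cases.

The *task model* has a world $(x,y)$ for each $y\in\Delta(x)$. The vertex of agent $i$ in that world is $(i,x_i,y_i)$. This is the product update model of [11].

**Definition 3.** A positive formula $\varphi$ is a *logical obstruction* for $r$ rounds if there is a world of $\mathcal P_r$, with input $x$, at which $\varphi$ is false, although $\varphi$ is true at $(x,y)$ for every $y\in\Delta(x)$.

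## 3 Interpreting a round on the hypercube

Let $Q_n$ be the graph whose vertices are the subsets of $[n]$, with an edge *in direction* $i$ between $S\setminus i$ and $S\cup i$. What agent $i$ observes about the speakers of a round is the edge at $S$ in direction $i$.

The corner $\varnothing$ is not a possible round. Its $n$ edges are nevertheless possible observations, namely those of agents who hear nobody. Both directions of our classification rest on what can happen at this corner.

### 3.1 An additive invariant

The first lemma iterates the standard fact that the alternating sum over a cube vanishes for any function that ignores a coordinate.

**Lemma 4.** *Let $f$ map the vertices of $\mathcal P_r$ to an abelian group, and fix an input $x$. Suppose that $f$ sums to zero over the vertices of every world with input $x$. Then $f$ sums to zero over the $n$ solo vertices with inputs $x_1,\dots,x_n$.*

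*Proof.* We use induction on $r$. For $r=0$, the solo vertices form a world.

Let $r\ge1$. For a vertex $v$ of $\mathcal P_{r-1}$, let $f'(v)$ be the value of $f$ at the state reached from $v$ by hearing nobody. Fix a world $w$ of $\mathcal P_{r-1}$ with input $x$. For $T\subseteq[n]\setminus i$, let $f_i(T)$ be the value of $f$ at the state that agent $i$ reaches from $w$ by hearing $T$. For each $i$, the terms for $S\setminus i$ and $S\cup i$ cancel in the following sum, so
$$\sum_{S\subseteq[n]}(-1)^{|S|}\sum_{i=1}^n f_i(S\setminus i)=0 .$$
The inner sum vanishes for every $S\neq\varnothing$, by hypothesis. It therefore vanishes for $S=\varnothing$, which says that $f'$ sums to zero over $w$. The induction hypothesis, applied to $f'$, gives the claim. ∎

### 3.2 Using distributed knowledge

In this model, the transcript is common distributed knowledge among the pairs of agents.

**Lemma 5.** *After $r\ge1$ rounds, the local states of any two distinct agents determine the transcript.*

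*Proof.* Agent $i$ knows each $S_t\setminus i$ and the inputs of $S_1\setminus i$. For $i\ne j$, we have $S_t=(S_t\setminus i)\cup(S_t\setminus j)$. ∎

In the next round, this becomes individual knowledge for everyone who hears another agent. To exploit it, consider labelings of the edges of $Q_n$ by values. The *vector at* $S$ of a labeling has as its $i$-th entry the label of the edge at $S$ in direction $i$.

**Lemma 6.** *Suppose that after $r\ge1$ rounds each agent $i$ computes a value $y_i$, and that the vector $y$ depends only on the transcript. For each transcript, fix a labeling whose vector at $\varnothing$ is $y$. Then, after one more round, each agent can compute its entry of the vector at $S_{r+1}$. This vector again depends only on the transcript.*

*Proof.* If agent $i$ hears nobody, then $S_{r+1}=\{i\}$. The required label is that of the edge from $\varnothing$ to $\{i\}$, which is $y_i$.

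Otherwise, agent $i$ has its own previous state and that of another agent. By Lemma 5 it knows the labeling. It also knows $S_{r+1}\setminus i$, which identifies the edge. ∎

The *idle* labeling gives every edge in direction $i$ the label $y_i$. It leaves the vector unchanged.

### 3.3 Euclid's algorithm on the hypercube

A labeling with two values amounts to a spanning subgraph of $Q_n$. The degree of $S$ in that subgraph counts the agents who take the second value.

Since $Q_n$ is bipartite, any common divisor of the degrees away from $\varnothing$ also divides the degree of $\varnothing$. When $0$ and $n$ are permitted degrees, this is the only restriction.

**Lemma 7.** *Let $n\ge1$ and $\{0,n\}\subseteq W\subseteq\{0,\dots,n\}$. Let $d\in\{0,\dots,n\}$ be a multiple of $\gcd W$. Then $Q_n$ has a spanning subgraph in which $\varnothing$ has degree $d$ and all other degrees belong to $W$.*

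*Proof.* We use induction on $n$. If $W=\{0,n\}$, then $d\in\{0,n\}$, and we take no edges or all edges. This covers $n=1$.

Otherwise, choose $k\in W$ with $0<k<n$. Complementing the subgraph replaces $(W,d)$ by $(n-W,n-d)$ and preserves the hypotheses. We may therefore assume $k\le n/2$. Put $m=n-k\ge k$ and
$$W'=\{u\in\{0,\dots,m\} : u\in W\text{ or }u+k\in W\}.$$
This set contains $0$, $k$ and $m$, and its elements are multiples of $\gcd W$. Conversely, let $u\in W$. If $u\le m$, then $u\in W'$, and if $u>m$, then $u-k\in W'$. Since $k\in W'$, it follows that $\gcd W'=\gcd W$.

Let $d'=d$ if $d\le m$, and $d'=d-k$ otherwise. By induction, $Q_m$ has a spanning subgraph in which $\varnothing$ has degree $d'$ and all other degrees belong to $W'$. View it as a subgraph of $Q_n$.

Mark each nonempty $T\subseteq[m]$ whose degree is not in $W$, and mark $\varnothing$ if $d'\ne d$. For each marked $T$, add all edges of the $k$-dimensional subcube
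$$\{T\cup U : U\subseteq[n]\setminus[m]\}.$$
These subcubes are pairwise disjoint, and each meets $Q_m$ only in $T$. Every marked vertex gains $k$ edges, which gives it a degree of the required kind. The other degrees in $Q_m$ do not change, and every vertex outside $Q_m$ has degree $0$ or $k$. ∎

## 4 Studying the solvability of symmetric agreement

### 4.1 In two rounds

**Theorem 8.** *For a symmetric agreement task with $n\ge2$ agents in the unreliable broadcast model, the following are equivalent.*

1. *The task is solvable.*
2. *$\gcd W_{ab}=1$ for all distinct values $a,b$.*
3. *The task is solvable in two rounds.*

*Proof.* Clearly (3) implies (1).

Assume (1), and let $g=\gcd W_{ab}$. Define $f(v)\in\mathbb Z/g\mathbb Z$ to be $1$ if the vertex $v$ decides $b$, and $0$ otherwise. On the input $(b,a,\dots,a)$, all decisions are $a$ or $b$, and the number of $b$'s belongs to $W_{ab}$. So $f$ sums to zero over each world with this input. Solo agents decide their inputs, so $f$ sums to $1$ over the solo vertices. Lemma 4 gives $g=1$.

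Now assume (2), and fix a linear order on $V$. For each $a<b$ and each agent $j$, Lemma 7 provides a subgraph in which $\varnothing$ has degree $1$ and all other degrees lie in $W_{ab}$. Permute the directions so that the edge at $\varnothing$ has direction $j$. Label the edges of the subgraph $b$ and the other edges $a$, and call this labeling $L_{a,b,j}$.

> **Two-round algorithm, for agent $i$**
>
> - After round 1, let $y_i$ be the least input heard from the other agents, or $x_i$ if nobody was heard.
> - If nobody is heard in round 2, decide $y_i$. Otherwise, reconstruct the vector $y$.
> - If $y$ is constant, decide $y_i$.
> - If $y_j=b$ and all other entries equal $a<b$, decide the label in $L_{a,b,j}$ of the edge at $S_2\setminus i$ in direction $i$.

Let $j$ be a first-round speaker with the least input, $a$. Every $i\ne j$ has $y_i=a$, and $y_j\ge a$. Hence the last two cases are exhaustive. The vector $y$ depends only on the announcement, and its entries are inputs.

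By Lemma 6, the output is either the constant vector $y$ or the vector at $S_2$ of $L_{a,b,j}$. In the latter case, the number of $b$'s belongs to $W_{ab}$, because $S_2\neq\varnothing$. The output is therefore legal. ∎

For three agents with binary inputs, the first round is the courteous algorithm as it is stated in [12]. For any $n$, this round alone solves every binary task with $1\in W$. In particular, it solves majority consensus for all $n\ge3$. With the order reversed, it solves every binary task with $n-1\in W$.

**Corollary 9.** *All relaxed symmetric agreement tasks for $n$ agents are solvable in the unreliable broadcast model if and only if $n$ is prime.*

*Proof.* If $n$ is prime, then $\gcd(k,n)=1$ for $0<k<n$. If $n$ has a divisor $p$ with $1<p<n$, then $W=\{0,p,n\}$ is unsolvable. ∎

For six agents, $\{0,2,4,6\}$ allows half of all output vectors and is unsolvable, whereas $\{0,1,6\}$ allows only eight and is solvable. Also, $\{0,2,6\}$ and $\{0,3,6\}$ are both unsolvable, but their union is solvable.

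### 4.2 In one round

The *cyclic task* has values in $\mathbb Z/3\mathbb Z$. It allows the constant vectors and, for each $v$, the vectors with $n-1$ entries $v$ and one entry $v+1$. By Theorem 8, it is solvable in two rounds.

**Theorem 10.** *For every $n\ge3$, the cyclic task is not solvable in one round of unreliable broadcast.*

*Proof.* Suppose that it is. Fix $v$, put $u=v+1$, and first consider worlds whose inputs all lie in $\{v,u\}$. In these worlds,

$(*)$ if two agents decide $u$, then all agents do.

*Step 1: an agent who hears somebody, and hears only inputs $u$, decides $u$.* Its state occurs in a world in which all speakers have input $u$. Reach that world from the all-$u$ input by changing the inputs of non-speakers one at a time. Initially everybody decides $u$. Each change preserves $n-1\ge2$ decisions, so by $(*)$ everybody still decides $u$.

*Step 2: with exactly two speakers, of inputs $v$ and $u$, a third agent decides $v$.* Give an agent $j$ the input $v$ and all others the input $u$. Call $T\subseteq[n]\setminus j$ *bad* if everybody decides $u$ when the speakers are $T\cup j$. The empty set is not bad, because then $j$ is solo.

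For nonempty $T$, agent $j$ decides $u$ by Step 1. If two nonempty sets differ only in an agent $i$, then $i$ has the same state in the two worlds. By $(*)$, one set is bad exactly when the other is.

Consequently, if some set is bad, then all nonempty sets are, including every singleton $\{i\}$. Each $i\ne j$ then also decides $u$ when $j$ is the only speaker. By $(*)$, the empty set is bad, a contradiction.

So no set is bad. When the speakers are $\{i,j\}$, agent $j$ decides $u$ and all others decide $v$.

*Step 3: the input of the third agent does not matter.* In this last world, change the input of a third agent $l$ to any of the three values. The other decisions remain one $u$ and $n-2\ge1$ copies of $v$. The only decision of $l$ that satisfies agreement is $v$.

Since $v,i,j,l$ were arbitrary, every agent who hears exactly two agents, with inputs $v$ and $v+1$, decides $v$. Now take three speakers with inputs $0,1,2$. They decide $1,2,0$, respectively, which violates agreement. ∎

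### 4.3 When one communication graph is removed

The proof of Lemma 4 uses all $2^n-1$ communication graphs. Each of them is needed, because a second missing corner can absorb the imbalance created at $\varnothing$.

**Lemma 11.** *Let $0<k<n$, let $J\subseteq[n]$ have size $k+1$, and let $S_0\ne\varnothing$. Then $Q_n$ has a spanning subgraph whose edges at $\varnothing$ have exactly the directions in $J$, and in which every vertex other than $\varnothing$ and $S_0$ has degree $k$.*

*Proof.* Choose $j\in J$ and put $K=J\setminus j$. Let $H$ consist of all edges with directions in $K$. Orient these edges from sets of odd size to sets of even size, and orient all other edges the opposite way.

A directed walk from $\varnothing$ alternately toggles an arbitrary element outside $K$ and an arbitrary element of $K$. Choose $p\ge|S_0\cap K|$ and $q\ge|S_0\setminus K|$, with the same respective parities as these bounds, such that $q\in\{p,p+1\}$. Padding with pairs of equal toggles, we can reach $S_0$ using $p$ toggles in $K$ and $q$ outside it.

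After its last visit to $\varnothing$, this walk moves to some $\{l\}$ with $l\notin K$. Keep the part from $\{l\}$ onward. If $l\ne j$, choose $h\in K$ and precede that part by
$$\{j\}\to\{j,h\}\to\{j,h,l\}\to\{j,l\}\to\{l\}.$$
We obtain a directed walk from $\{j\}$ to $S_0$ that avoids $\varnothing$. Shorten it to a path, and prepend the edge $\varnothing\to\{j\}$.

The edges of this path lie alternately outside and inside $H$. Its symmetric difference with $H$ is the required subgraph. ∎

**Theorem 12.** *Remove any one speaker set $S_0\neq\varnothing$ from the unreliable broadcast model. In the resulting model, every relaxed symmetric agreement task is solvable in three rounds.*

*Proof.* Run the first round of the two-round algorithm. If the resulting vector is constant, use idle labelings from then on. Otherwise, it has one entry $b$ and $n-1$ entries $a<b$. Let $k$ be the least positive element of $W_{ab}$, so that $k<n$.

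The set $\{0,k,k+1,n\}$ has greatest common divisor $1$. By Lemmas 6 and 7, the second round produces a vector over $\{a,b\}$ whose number of $b$'s lies in this set.

If that number is $k+1$, let $J$ be the set of agents holding $b$. In the third round, use the subgraph of Lemma 11, labeling its edges $b$ and the other edges $a$. Since $S_3\notin\{\varnothing,S_0\}$, exactly $k$ agents decide $b$. For any other number, the vector is already legal, and we use the idle labeling. ∎

A task that is not relaxed contains binary consensus, whose solvability is characterized in [7].

### 4.4 Looking for an obstruction formula

We now ask whether the impossibility in Theorem 8 can be proved by the method of [12]. The following lemma is the simulation argument of [10, 14], in the form we need.

**Lemma 13.** *Suppose that each world $w$ of $\mathcal P_r$ has a nonempty set $A(w)$ of legal outputs with the following property. Whenever $w$ and $w'$ agree on a nonempty group $B$, every $y\in A(w)$ coincides on $B$ with some $y'\in A(w')$. Then there is no logical obstruction for $r$ rounds.*

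*Proof.* Let $w$ have input $x$, and let $y\in A(w)$. We show by induction that every positive formula true at $(x,y)$ is true at $w$. This is immediate for atoms, negated atoms, conjunctions and disjunctions.

Suppose that $CD_\alpha\varphi$ holds at $(x,y)$. Consider a path from $w$ to $w'$ whose consecutive worlds agree on groups of $\alpha$. Local states contain inputs, so the hypothesis lifts this path, step by step, to a path of the task model with the same groups. The lifted path runs from $(x,y)$ to some $(x',y')$, where $x'$ is the input of $w'$ and $y'\in A(w')$. Thus $\varphi$ holds at $(x',y')$, and by induction at $w'$. ∎

**Theorem 14.** *Let $r\ge1$. A binary symmetric agreement task has a logical obstruction for $r$ rounds of unreliable broadcast if and only if $W=\{0,n\}$.*

*Proof.* Let $W=\{0,n\}$. Some connected component of $\mathcal P_r$ contains both a world with all inputs $0$ and a world with all inputs $1$. Otherwise, deciding a suitable constant on each component would solve consensus, contrary to Theorem 8.

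At that all-$0$ world, it is not common knowledge that some input is $0$. In the task model, it is common knowledge at $(0^n,0^n)$, since every world reachable from there has output $0^n$. This gives an obstruction.

Now let $W\neq\{0,n\}$. If $W$ contains $1$ or $n-1$, the task is solvable in one round. Lemma 13 then applies, with $A(w)$ consisting of the algorithm's output. Otherwise, $W$ contains some $k$ with $2\le k\le n-2$.

Say that an agent is *bound to* $v$ if, in the first round, it heard somebody and heard only inputs $v$, or it heard nobody and has input $v$. This depends only on its local state, and it is also determined by the announcement. Let $A(w)$ be the set of vectors with $0$, $k$ or $n$ ones that give each bound agent its value. There are two cases.

- If the announcement contains only the value $v$, all agents are bound to $v$, and $A(w)=\{v^n\}$.
- If it contains both values, an agent bound to $v$ must be the only first-round speaker with input $1-v$. So at most one agent is bound to each value.

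In both cases, $A(w)$ is nonempty and consists of legal outputs. Moreover, if agent $i$ is not bound to $1-v$, some vector of $A(w)$ has $i$-th entry $v$. This is clear in the first case. In the second, we are prescribing at most two zeros and two ones, which extend to a vector with $k$ ones.

Finally, let $w$ and $w'$ agree on $B$, and let $y\in A(w)$. If $|B|\ge2$, the announcements are equal by Lemma 5, and we take $y'=y$. If $B=\{i\}$, then $i$ is not bound to $1-y_i$ in either world, so some $y'\in A(w')$ has $y'_i=y_i$. Lemma 13 applies. ∎

The binary tasks therefore fall into three classes.

| $\gcd W$ | Solvable | Logical obstruction for $r\ge1$ rounds |
|---|---|---|
| $1$ | yes, in two rounds | no |
| strictly between $1$ and $n$ | no | no |
| $n$ | no | yes, using common knowledge |

## 5 Studying the solvability of arbitrary tasks

For a general task, we use the fact that executions with different announcements are glued together along very few vertices. The decisions at solo vertices are all that must be remembered from one round to the next.

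Fix a finite task. A *profile* is a tuple $g$ of functions $g_i:X_i\to Y_i$. A *partial input* $\sigma$ assigns inputs to some of the agents, and $\sigma\setminus i$ omits the input of agent $i$. Two partial inputs are *compatible* if they coincide where both are defined.

We define sets of profiles $C_r(\sigma)$ recursively.

- $g\in C_0(\sigma)$ if $(g_i(x_i))_i\in\Delta(x)$ for every input $x$ extending $\sigma$.
- $g\in C_{r+1}(\sigma)$ if there are profiles $g^\tau\in C_r(\sigma\cup\tau)$, one for each nonempty partial input $\tau$ compatible with $\sigma$, such that, with $g^\varnothing=g$,
$$g_i^\tau(\tau_i)=g_i^{\tau\setminus i}(\tau_i)\quad\text{for all such $\tau$ and all $i$ in the domain of $\tau$.}\tag{1}$$

**Theorem 15.** *A finite task is solvable in $r$ rounds of unreliable broadcast if and only if $C_r(\varnothing)$ is nonempty. If it is solvable at all, it is solvable in*
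$$N=\prod_{i=1}^n(|X_i|+1)\,|Y_i|^{|X_i|}$$
*rounds. In particular, solvability is decidable, and the optimal number of rounds is computable.*

*Proof.* Let $\mathcal P_r(\sigma)$ be the subcomplex of worlds whose inputs extend $\sigma$. We claim that $g\in C_r(\sigma)$ exactly when some legal assignment of decisions on $\mathcal P_r(\sigma)$ gives each of its solo vertices, of agent $i$ with input $x_i$, the decision $g_i(x_i)$. For $r=0$, this is the definition.

For the induction step, let $\mathcal P^\tau\subseteq\mathcal P_{r+1}(\sigma)$ consist of the worlds with announcement $\tau$. Once $\tau$ is fixed, an agent's input and its first-round state determine each other. Dropping the first round therefore identifies $\mathcal P^\tau$ with $\mathcal P_r(\sigma\cup\tau)$, preserving inputs.

Suppose that a vertex of agent $i$, with input $x_i$, belongs to two different copies. The agent cannot have heard anybody after round 1, since it would then know the announcement by Lemma 5. So the vertex is solo within each copy. The two announcements coincide away from $i$, and are thus $\tau$ and $\tau\setminus i$ for some $\tau$ with $\tau_i=x_i$.

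Conversely, let $i$ be in the domain of $\tau$, and consider the vertex of $i$ that is solo within $\mathcal P^\tau$.

- If $\tau\setminus i$ is nonempty, this is also the vertex of $i$ with input $\tau_i$ that is solo within $\mathcal P^{\tau\setminus i}$.
- If $\tau\setminus i$ is empty, it is a solo vertex of $\mathcal P_{r+1}(\sigma)$. All solo vertices of that complex arise in this way.

Hence the equations (1) say precisely that the assignments on the copies fit together and have the solo decisions prescribed by $g$. This proves the claim, and with it the first assertion.

An algorithm may ignore its last round, so $C_r(\sigma)\subseteq C_{r+1}(\sigma)$. The family $(C_{r+1}(\sigma))_\sigma$ is computed from $(C_r(\sigma))_\sigma$ by a rule that does not depend on $r$. There are $N$ pairs $(\sigma,g)$, so these families are constant from $r=N$ onward. ∎

## 6 Conclusion

Unreliable broadcast preserves an additive invariant of the agents' decisions, and for symmetric agreement tasks this invariant is the only obstacle to solvability. Distributed knowledge drives the matching algorithm, since any two agents jointly know the transcript. Yet for binary tasks other than consensus, positive formulas about the inputs cannot express the obstacle.

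Three questions remain open. Our two-round lower bound uses three values, and we do not know whether some binary symmetric task needs a second round. For agreement tasks without symmetry, Theorem 15 gives a decision procedure but no closed formula. Finally, we have not classified symmetric agreement in the test-and-set model, the third model studied in [12].
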